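# Approximation of perceptrons by Gaussian RBF networks with unrestricted parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how many Gaussian RBF units, with arbitrary centers, widths and output weights, are needed to approximate a perceptron uniformly on the unit ball of $\mathbb R^d$, $d\ge2$. For every continuous activation function, $k$ units do at least as well as polynomials of degree $k-1$ do on the activation. Up to a factor 9 and an exponentially small term, they do no better than polynomials of degree $O(k)$ do on any fixed interior subinterval. The constants do not depend on $d$. Hence every non-affine one-hidden-layer ReLU network is approximated at the exact rate $1/k$. We also treat logistic networks with $d\ge4$ inputs, pairwise non-parallel weight vectors $\mathbf v_i$ of norm at least 1, and biases of size at most $\|\mathbf v_i\|/2$. As the error $\varepsilon$ tends to zero, such a network requires $\sum_i\|\mathbf v_i\|\log(1/\varepsilon)$ Gaussian units, up to absolute constant factors.

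## 1 Introduction

Perceptron networks and Gaussian radial-basis-function (RBF) networks are both universal approximators, so a comparison between them has to count hidden units. Kůrková [11] asked whether their rates of approximation are related, in the sense that whatever $k$ perceptrons achieve can be achieved by some number $r(k)$ of Gaussian units, independently of the accuracy. She observed that this would put a single perceptron in the closure of a set of Gaussian networks of fixed size, and she argued that it does not lie there. This leaves the quantitative problem: how many Gaussian units does a perceptron cost at accuracy $\varepsilon$?

The difficulty is that the parameters are unrestricted. Units may be arbitrarily narrow, and huge terms may cancel. The converse theorems of Mhaskar [12] assume separated centers, and those of Erdélyi [7] concern one variable and a common width. For free centers and widths, Hangelbroek and Ron [8] proved upper bounds on Besov classes, but Nielsen [13] showed that the matching Bernstein inequality fails for $d\ge2$.

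In one variable the freedom is very valuable. Darrow [4] proved that $k$ Gaussians approximate the rectified linear unit (ReLU) $t_+=\max(t,0)$ on $[-1,1]$ with best error $\exp(-\pi\sqrt k+o(\sqrt k))$. He also obtained multivariate results by restriction to lines. For a single perceptron, restriction to one line cannot give more than the univariate lower bound.

Here we show that this advantage disappears as soon as there are two inputs. For each individual continuous activation function, approximation of a perceptron by $k$ Gaussian units is equivalent to approximation of the activation by polynomials of degree proportional to $k$. The equivalence holds up to a shortening of the interval and an exponentially small term, and neither can be omitted. In particular a ReLU costs of the order of $\log^2(1/\varepsilon)$ units for $d=1$, and of the order of $1/\varepsilon$ units for every $d\ge2$. The result is a counterpart of a theorem of Oskolkov [14], by which free ridge functions approximate a radial function in $L^2$ of the disc no better than polynomials do. For a class of logistic networks with at least four inputs we also prove that the costs of different perceptrons add up, within absolute constant factors.

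Section 2 fixes notation and gives the easy upper bound. Section 3 states the main theorem and the two lemmas behind it, and section 4 treats whole networks. The longer proofs are in the Appendix.

## 2 Errors of approximation and the flat limit

Let $B^d$ be the closed unit ball of $\mathbb R^d$ and let $\gamma(t)=e^{-t^2}$. As in [11], $\mathcal F_d(\gamma,k)$ is the set of functions

$$\sum_{j=1}^k w_j\,\gamma\!\left(\frac{\|\mathbf x-\mathbf c_j\|}{b_j}\right),\qquad w_j\in\mathbb R,\quad b_j>0,\quad \mathbf c_j\in\mathbb R^d .$$

For a continuous $f$ on $B^d$ put

$$R_k(f)=\inf_{g\in\mathcal F_d(\gamma,k)}\ \sup_{B^d}|f-g|,\qquad N(f,\varepsilon)=\min\{k:R_k(f)<\varepsilon\}.$$

Clearly $R_{k+l}(f+g)\le R_k(f)+R_l(g)$. The sets $\mathcal F_d(\gamma,k)$ are invariant under translations and dilations, so bounds on other domains, such as the cube, follow by using inscribed and circumscribed balls.

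A perceptron computes a ridge function $\psi_{\mathbf v}(\mathbf x)=\psi(\mathbf v\cdot\mathbf x)$. Absorbing the bias and the length of the weight vector into $\psi$, we take $\|\mathbf v\|=1$ and $\psi\in C[-1,1]$. We write $\|\psi\|_\infty$ for the maximum of $|\psi|$ on $[-1,1]$. By $E_n(\psi,\theta)$ we denote the error of best uniform approximation of $\psi$ on $[-\theta,\theta]$ by polynomials of degree at most $n$.

We use the following classical facts [5], in which $c,C>0$ are absolute constants.

- **(A)** If $\psi$ is 1-Lipschitz, then $E_n(\psi,1)\le C/(n+1)$. Moreover $E_n(|t|,1)\ge c/(n+1)$.
- **(B)** If $\psi$ is analytic on and inside the ellipse with foci $\pm1$ and minor semiaxis $\sinh\lambda$, then $E_n(\psi,1)=O(e^{-\lambda n})$.
- **(C)** A $2\pi$-periodic $C^1$ function $u$ is uniformly within $\frac{\pi}{2(n+1)}\sup|u'|$ of the space $\mathcal T_n$ of trigonometric polynomials of degree at most $n$. Every $P\in\mathcal T_n$ satisfies $\sup|P'|\le n\sup|P|$.

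The upper bound is an instance of the well-known flat limit of radial functions (see, e.g., [6]).

**Proposition 2.1** *For all $d,k\ge1$, every unit vector $\mathbf v$ and every $\psi\in C[-1,1]$, we have $R_k(\psi_{\mathbf v})\le E_{k-1}(\psi,1)$.*

*Proof.* For $s>0$ the function $\exp(\lambda\mathbf v\cdot\mathbf x-s\|\mathbf x\|^2)$ is a multiple of a Gaussian unit. It tends to $\exp(\lambda \mathbf v\cdot\mathbf x)$ as $s\to0$. If $p$ is a polynomial of degree less than $k$, then $p((e^{\delta t}-1)/\delta)$ is a combination of $k$ real exponentials, and it tends to $p(t)$ as $\delta\to0$. Both limits are locally uniform, so $R_k(p_{\mathbf v})=0$. ∎

Thus exponential and polynomial ridge functions do lie in the closures of the sets $\mathcal F_d(\gamma,k)$. The statement in [11] that no ridge function does so needs a hypothesis on the activation, such as the one provided by Corollary 3.4. We use no result of [11].

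## 3 Rates of approximation of a single perceptron

Our main theorem says that no choice of centers, widths and weights improves substantially on Proposition 2.1.

**Theorem 3.1** *For every $\theta\in(0,1)$ there is a positive integer $A=A(\theta)$ such that for all $d\ge2$ and $k\ge1$, every unit vector $\mathbf v\in\mathbb R^d$ and every $\psi\in C[-1,1]$,*

$$\frac19\Big(E_{Ak}(\psi,\theta)-e^{-k}\|\psi\|_\infty\Big)\ \le\ R_k(\psi_{\mathbf v})\ \le\ E_{k-1}(\psi,1).$$

The restrictions are needed. For $\psi(t)=e^{\lambda(t-1)}$ with $\lambda>0$ we have $R_1(\psi_{\mathbf v})=0$ and $E_n(\psi,\theta)>0$, so there must be a remainder term. For the same functions and fixed $n$, $E_n(\psi,1)\to1/2$ as $\lambda\to\infty$, so $\theta=1$ is impossible. The result of [4] quoted above excludes $d=1$.

In any orthonormal coordinates a Gaussian unit is a product of univariate functions. A network with $k$ units is therefore a kernel of rank at most $k$ in two variables $t,y$, and it has to approximate $\psi(t+y)$. Rank alone, however, cannot prove the theorem. Maiorov showed that $|\sin t|$ is uniformly within $O(k^{-3/2})$ of a sum of $k$ harmonics (see [15]). So $|\sin(t+y)|$ has approximations of rank $k$ with error $O(k^{-3/2})$, whereas Theorem 3.1 gives the order $1/k$. The additional property that we use is the following.

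**Lemma 3.2** *Let $G_j(t)=\gamma((t-c_j)/b_j)$, $j=1,\dots,q$, be distinct. The span of the functions $G_j(t)$ and $tG_j(t)$ has dimension $2q$, and each of its nonzero elements has at most $2q-1$ real zeros.*

The bound $2q-2$ for the span of the $G_j$ alone goes back to Kalai, Moitra and Valiant [9]. Our proof adapts the variation-diminishing argument for that bound (see [16]). The point of adding the functions $tG_j$ is that the space becomes a Chebyshev space: the bound on the number of zeros is one less than the dimension.

This permits comparison with an equioscillating function, a method used by Borwein and Erdélyi [2, 3] for exponential sums and general Chebyshev spaces. We obtain from it a statement about curves that is uniform over all seminormed spaces.

**Lemma 3.3** *There is an absolute constant $h_0\in(0,1)$ with the following property. Let $X$ be a real linear space with a seminorm $\|\cdot\|_X$, and let $\Gamma(t)=\sum_{j=1}^kG_j(t)u_j$, where the $G_j$ are univariate Gaussians and $u_j\in X$. Let $\omega$ be a positive function on a compact interval $I$ of length $|I|>0$ such that*

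$$\|\Gamma(t)\|_X\le\omega(t),\qquad|\log\omega(t)-\log\omega(t')|\le\kappa|t-t'|\qquad(t,t'\in I).$$

*Let $K\ge\max(k,56\kappa|I|)$ be an integer and put $h=h_0|I|/K$. Then $I$ contains an interval $[t_0,t_0+h]$ such that*

$$\|\Gamma(t_0+s)-\Gamma(t_0)\|_X\le\tfrac14\,\omega(t_0)\qquad(0\le s\le h).$$

To prove Theorem 3.1 we let $\Gamma(t)$ be the restriction of the network to a line that moves with $t$. The corresponding restrictions of the perceptron are translates of $\psi$. In a seminorm that sees only high frequencies, these translates move faster than Lemma 3.3 allows, unless the high-frequency part of $\psi$ is as small as the error.

Theorem 3.1 and the classical direct and inverse theorems of polynomial approximation [5] give the following consequence.

**Corollary 3.4** *Let $d\ge2$, $\|\mathbf v\|=1$ and $\psi\in C[-1,1]$, and let $\alpha>0$ be non-integer.*

1. *If $R_k(\psi_{\mathbf v})=O(k^{-\alpha})$, then $\psi$ is locally of Hölder class $C^\alpha$ on $(-1,1)$. Conversely, $\psi\in C^\alpha[-1,1]$ implies this rate.*
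2. *If $R_k(\psi_{\mathbf v})$ decreases geometrically, in particular if it vanishes for some $k$, then $\psi$ is analytic on $(-1,1)$. Conversely, analyticity on $[-1,1]$ implies geometric decrease.*

## 4 Comparison of sizes of perceptron and RBF networks

We first determine the rate for ReLU networks.

**Corollary 4.1** *Let $d\ge2$ and let $f(\mathbf x)=\sum_{i=1}^m w_i(\mathbf v_i\cdot\mathbf x+\beta_i)_+$ be non-affine on $B^d$. There are $c_f,C_f>0$ such that*

$$c_f/k\le R_k(f)\le C_f/k\qquad(k\ge1).$$

*For $f(\mathbf x)=(\mathbf v\cdot\mathbf x)_+$ with $\|\mathbf v\|=1$, both constants are absolute.*

*Proof.* The upper bound follows from Proposition 2.1 and (A). For $(\mathbf v\cdot\mathbf x)_+$, Theorem 3.1 with $\theta=1/2$ and (A) give the lower bound for large $k$. Monotonicity of $R_k$ extends it to all $k$.

In general, use $(-u)_+=u_+-u$ to write $f$ on $B^d$ as an affine function plus nonzero multiples of ReLUs whose hyperplanes are distinct and meet the open ball. At least one such term is present. Take a ball in $B^d$ that is centered on one hyperplane and misses the others. After this ball is rescaled to $B^d$, the function $f$ becomes $w(\mathbf v\cdot\mathbf x)_+$ plus an affine function, with $w\ne0$ and $\|\mathbf v\|=1$. Affine functions have $R_2=0$, so $R_k(f)\ge|w|\,R_{k+2}((\mathbf v\cdot\mathbf x)_+)$. ∎

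Gaussian units might conceivably be shared among the perceptrons of a network. For the logistic function $\sigma(u)=1/(1+e^{-u})$, the next theorem shows that at high accuracy sharing saves at most a constant factor.

**Theorem 4.2** *Let $f(\mathbf x)=\sum_{i=1}^m w_i\sigma(\mathbf v_i\cdot\mathbf x+\beta_i)$, where $w_i\ne0$, $\|\mathbf v_i\|\ge1$, $|\beta_i|\le\|\mathbf v_i\|/2$, and the $\mathbf v_i$ are pairwise linearly independent. Suppose that $d\ge4$, or that $m=1$ and $d\ge2$. Put $\Lambda=\sum_i\|\mathbf v_i\|$. Then*

$$\frac{\Lambda}{75}\le\liminf_{\varepsilon\to0}\frac{N(f,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(f,\varepsilon)}{\log(1/\varepsilon)}\le\Lambda .$$

So for these ReLU and logistic networks, the mapping $r$ of [11] has to depend on the accuracy, and the results above give the order of that dependence. In contrast, the dimension-independent mean-square rate $k^{-1/2}$ of perceptron networks [1] passes to Gaussian networks with no loss of order when the activations are Lipschitz.

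**Proposition 4.3** *Let $f(\mathbf x)=\sum_{i=1}^m w_i\psi_i(\mathbf v_i\cdot\mathbf x)$, where $\|\mathbf v_i\|=1$, the $\psi_i$ are 1-Lipschitz and $\sum|w_i|\le1$. For every probability measure $\nu$ on $B^d$ and every $k\ge1$, the $L^2(\nu)$-distance from $f$ to $\mathcal F_d(\gamma,k)$ is at most $C/\sqrt k$, where $C$ is absolute.*

*Proof.* A constant costs one unit, so we may assume $\psi_i(0)=0$, and then $|f|\le1$. By (A), $\psi_i=\sum_{j\ge1}p_{ij}$ with polynomials $p_{ij}$ of degree less than $2^j$ and uniform norm $O(2^{-j})$.

Fix $n\ge1$. For $2^j\le n^{2/3}$ put $m_j=\lfloor n2^{-3j/2}\rfloor$. Maurey's lemma [1] says that, in a Hilbert space, a convex combination of vectors of norm at most $b$ is within $b/\sqrt{m_j}$ of a combination of $m_j$ of them. Hence $\sum_iw_ip_{ij}(\mathbf v_i\cdot\mathbf x)$ is within $O(2^{-j/4}/\sqrt n)$ of a sum of $m_j$ ridge polynomials of degree less than $2^j$. The remaining indices $j$ contribute $O(n^{-2/3})$. By Proposition 2.1, $\sum_j2^jm_j\le3n$ Gaussian units give total error $O(1/\sqrt n)$. ∎

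All our upper bounds use unbounded parameters. We do not know whether Theorem 4.2 holds for $d=2,3$ and arbitrary $m$, or how the best constants in Corollary 4.1 grow with $m$.

## 5 Appendix

### Proof of Lemma 3.2

The ratio of any two of the $2q$ functions tends to $0$ or $\infty$ as $t\to+\infty$, so they are linearly independent.

Let $\varphi_\tau$ be the centered normal density of variance $\tau$. Let $S(\cdot)$ denote the number of sign changes of a function or signed measure on $\mathbb R$. We use the variation-diminishing property of the Gaussian kernel [10]: if $\mu$ is a nonzero finite signed measure, then $\varphi_\tau*\mu$ has at most $S(\mu)$ real zeros. We also use that an upper bound on $S$ is preserved under pointwise limits of functions.

The elements of the span have the form

$$u(t)=\sum_{j=1}^q\big(\alpha_j\varphi_{\tau_j}+\alpha_j'\varphi'_{\tau_j}\big)(t-c_j).\tag{1}$$

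We show by induction that $S(u)\le2q-1$ for every function of the form (1). This is clear for $q=1$.

For $q>1$ let $\tau_q$ be the smallest variance. By passing to a limit we may assume that $\tau_q<\tau_j$ for all $j<q$. Let $u_0$ be the sum of the first $q-1$ terms of (1), with each $\tau_j$ replaced by $\tau_j-\tau_q$. Then $S(u_0)\le2q-3$.

For $\delta>0$ define a measure $\mu_\delta$ as follows. It has density $u_0$ outside $[c_q-\delta,c_q]$ and no mass in the interior of this interval. It has an atom $\alpha_q'/\delta$ at $c_q-\delta$ and an atom $\alpha_q-\alpha_q'/\delta$ at $c_q$.

Deleting entries from a sequence of signs creates no sign changes. Inserting two adjacent entries creates at most two: this is obvious at an end of the sequence, and between two old entries the number of changes keeps its parity and is at most three. Thus $S(\mu_\delta)\le2q-1$. Since $\varphi_{\tau_q}*\mu_\delta\to u$ pointwise as $\delta\to0$, we get $S(u)\le2q-1$.

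Finally, for $0<\tau<\min_j\tau_j$, a nonzero $u$ equals $\varphi_\tau*u_1$ for a nonzero $u_1$ of the form (1). So $u$ has at most $S(u_1)\le2q-1$ zeros. ∎

### Proof of Lemma 3.3

After an affine change of variable, $I=[0,K]$, $\kappa\le1/56$ and $h=h_0$. Add to the $G_j$ the Gaussians $\gamma(t-i)$, $i=0,\dots,K$, and discard repetitions. Let $W$ be the space that Lemma 3.2 associates with this family. Its dimension $n$ is at most $2(k+K+1)\le6K$.

*An equioscillating function.* The subspace $W_0=\{u\in W:u(K+1)=0\}$ has dimension $n-1$, and its nonzero elements have at most $n-2$ zeros in $I$. Take $u_*\in W\setminus W_0$ and apply the Chebyshev alternation theorem [5] to the best approximation of $u_*/\omega$ from $\{u/\omega:u\in W_0\}$. After scaling the error, we obtain $T\in W$ with $|T|\le\omega$ on $I$, and nodes $t_1<\dots<t_n$ in $I$ at which $T/\omega$ is alternately $1$ and $-1$.

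The nodes cut $I$ into at most $7K$ pieces. Choose an open piece $\Pi$ of length at least $1/7$. If it lies between two nodes, choose the sign of $T$ so that $T$ is negative at the left one. We claim:

$(*)$ If $v\in W$ and $|v(t_i)|<\omega(t_i)$ for all $i$, then there are no $x<x'$ in $\Pi$ with $(T+v)(x)>0>(T+v)(x')$.

Indeed, $T+v$ alternates strictly at the nodes, so it has a zero between any two consecutive ones. Such $x,x'$ would give three zeros in $\Pi$ if $\Pi$ is an inner piece, and one if it is an end piece. In either case there would be at least $n$ zeros, contrary to Lemma 3.2.

*A peak function.* Let $z$ be the midpoint of $\Pi$, so that $|t_i-z|\ge1/14$ for all $i$. Multiplying $\Gamma$, $\omega$ and $T$ by a positive constant, assume $\omega(z)=1$. Write $z=l+p$ with $l$ an integer and $0\le p<1$, and define $B\in W$ by

$$B(t)=(1-p)\frac{\gamma(t-l)}{\gamma(z-l)}+p\,\frac{\gamma(t-l-1)}{\gamma(z-l-1)}.$$

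Then $B(z+s)=e^{-s^2}\,\mathbb E\,e^{sZ}$, where $Z$ takes the values $-2p$ and $2(1-p)$ with probabilities $1-p$ and $p$. The variable $Z$ has mean zero and lies in an interval of length 2. Jensen's inequality and Hoeffding's lemma give

$$e^{-s^2}\le B(z+s)\le e^{-s^2/2}.$$

For $|s|\ge1/14$ we have $|s|/56\le s^2/4$. Hence $B/\omega\le e^{-1/784}$ at every node.

Put $\delta=1/3000$ and $J=[z-\frac1{100},z+\frac1{100}]\subset\Pi$. On $J$ we have

$$\omega/B\le e^{1/5600+1/10000}\le e^\delta,\qquad |B'/B|\le3,\qquad\omega\ge\tfrac12 .$$

*Monotonicity.* Let $u\in W$ satisfy $|u|\le\delta\omega$ on $I$, and put $Q_u=(T+u)/B$. On $J$ we have $|Q_u|\le(1+\delta)e^\delta\le e^{2\delta}$.

Suppose that $Q_u(x)>\lambda>Q_u(x')$ for some $x<x'$ in $J$. Then $|\lambda|\le e^{2\delta}$, so $v=u-\lambda B$ satisfies

$$|v|/\omega\le\delta+e^{2\delta-1/784}<1$$

at the nodes. Also $(T+v)(x)>0>(T+v)(x')$, which contradicts $(*)$. Thus $Q_u$ is nondecreasing on $J$.

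Apply this to $u=\pm\delta\,\ell\circ\Gamma$, where $\ell$ is any linear functional on $X$ with $|\ell|\le\|\cdot\|_X$. By the Hahn–Banach theorem, for all $x<x'$ in $J$,

$$\left\|\frac{\Gamma(x')}{B(x')}-\frac{\Gamma(x)}{B(x)}\right\|_X\le\frac{Q_0(x')-Q_0(x)}{\delta}.\tag{2}$$

The total increase of $Q_0$ on $J$ is at most $2e^\delta<3$. Divide $J$ into $10^5$ equal intervals, and let $h_0$ be their length. On one of them, say $[t_0,t_0+h_0]$, the right side of (2) is at most $0.09$. Since $B\le1$, for $0\le s\le h_0$ we obtain

$$\|\Gamma(t_0+s)-\Gamma(t_0)\|_X\le0.09+\left|\frac{B(t_0+s)}{B(t_0)}-1\right|\omega(t_0)\le\big(0.18+e^{3h_0}-1\big)\omega(t_0)\le\tfrac14\omega(t_0).\qquad∎$$

### Proof of Theorem 3.1

The upper bound is Proposition 2.1. For the lower bound assume $\|\psi\|_\infty=1$, and let $g\in\mathcal F_d(\gamma,k)$ satisfy $|g-\psi_{\mathbf v}|\le\varepsilon$ on $B^d$. We show that $E_{Ak}(\psi,\theta)\le9\varepsilon+e^{-k}$. The constants $A_1,A_2,A_3$ below depend only on $\theta$.

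*Separation of variables.* Put $\eta=(1-\theta)/3$, $I=[-\eta,\eta]$ and $Y=[-1+\eta,1-\eta]$. Since $d\ge2$, there are orthonormal vectors $\mathbf e,\mathbf e'$ with $\mathbf v=\sqrt\eta\,\mathbf e+\sqrt{1-\eta}\,\mathbf e'$. For $t\in I$ and $y\in Y$ the point

$$\mathbf x=\frac{t}{\sqrt\eta}\,\mathbf e+\frac{y}{\sqrt{1-\eta}}\,\mathbf e'$$

lies in $B^d$, and $\mathbf v\cdot\mathbf x=t+y$. At this point each term of $g$ is a Gaussian $G_j(t)$ times a function $H_j(y)$. Therefore

$$\Big|\psi(t+y)-\sum_{j=1}^kG_j(t)H_j(y)\Big|\le\varepsilon\qquad(t\in I,\ y\in Y).\tag{3}$$

Extend $\psi$ to a continuous $2\pi$-periodic function bounded by 1, and write $\psi^t(y)=\psi(t+y)$.

*The seminorm.* Put $a=\sin((\theta+\eta)/2)$ and

$$\Omega(y)=1+\big(a^{-1}\sin(y/2)\big)^{2L},\qquad L=A_1k.$$

Then $\Omega\in\mathcal T_L$ and $\Omega\ge1$, and $\Omega(y)\le2$ for $|y|\le\theta+\eta$. Since $\theta+\eta<1-\eta$, we can choose the integer $A_1$ so that $\Omega(y)\ge18e^k$ for $1-\eta\le|y|\le\pi$. The inequality $|r|^{2L-1}\le1+r^{2L}$ gives $|\Omega'|\le\kappa\Omega$ with $\kappa=L/a$. Put

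$$K=\max(k,\lceil56\kappa|I|\rceil),\qquad h=h_0|I|/K,\qquad n=\lceil32/h\rceil .$$

Then $\kappa h\le1/56$ and $n+L\le A_2k$. On the space $X$ of bounded $2\pi$-periodic functions define

$$\|u\|_X=\min_{P\in\mathcal T_{n+L}}\ \sup_y\frac{|u(y)-P(y)|}{\Omega(y)}.$$

The space $\mathcal T_{n+L}$ is translation invariant, so translation by $s$ increases this seminorm by a factor of at most $e^{\kappa|s|}$.

*Application of Lemma 3.3.* Let $u_j\in X$ be equal to $H_j$ on $Y$ and to 0 on $[-\pi,\pi]\setminus Y$. Put $\Gamma(t)=\sum_jG_j(t)u_j$ and $\varepsilon_1=\varepsilon+e^{-k}/18$. By (3) and the choice of $L$,

$$\|\Gamma(t)-\psi^t\|_X\le\varepsilon_1\qquad(t\in I).$$

Hence $\omega(t)=\|\psi^t\|_X+\varepsilon_1$ satisfies the hypotheses of Lemma 3.3. Take the point $t_0$ given by the lemma and put $\mu=\|\psi^{t_0}\|_X$. For $0\le s\le h$ we get $\|\psi^{t_0+s}-\psi^{t_0}\|_X\le(\mu+\varepsilon_1)/4+2\varepsilon_1$.

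Write $\bar u(y)=h^{-1}\int_0^hu(y+s)\,ds$. Averaging over $s$ gives

$$\big\|\overline{\psi^{t_0}}-\psi^{t_0}\big\|_X\le\frac\mu4+\frac94\,\varepsilon_1.\tag{4}$$

*The average has small seminorm.* Choose $P\in\mathcal T_{n+L}$ such that $u=\psi^{t_0}-P$ satisfies $|u|\le\mu\Omega$. Since $e^{\kappa h}\le2$, we have $|\bar u|\le2\mu\Omega$ and

$$|\bar u'(y)|=\frac{|u(y+h)-u(y)|}{h}\le\frac{3\mu\,\Omega(y)}h .$$

So $|(\bar u/\Omega)'|\le3\mu/h+2\mu\kappa\le5\mu/h$. By (C) there is $P_1\in\mathcal T_n$ with

$$|\bar u/\Omega-P_1|\le\frac{5\pi\mu}{64}\le\frac\mu4 .$$

Both $\Omega P_1$ and $\bar P$ belong to $\mathcal T_{n+L}$. Therefore $\|\overline{\psi^{t_0}}\|_X\le\mu/4$. Together with (4), this yields $\mu\le\mu/2+9\varepsilon_1/4$, that is, $\mu\le9\varepsilon_1/2$.

If $|x|\le\theta$, then $|x-t_0|\le\theta+\eta$, so $\Omega(x-t_0)\le2$. Hence

$$|\psi(x)-P(x-t_0)|\le2\mu\le9\varepsilon+\tfrac12e^{-k}\qquad(|x|\le\theta).\tag{5}$$

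*Passage to algebraic polynomials.* Since $\mu\le1$, we have $\sup|P|\le1+\max\Omega\le e^{A_3k}$. By (C), the Taylor polynomial of $P(x-t_0)$ at $x=0$ of degree $r-1$ has error at most

$$\frac{(A_2k)^r}{r!}\,e^{A_3k}\le\Big(\frac{eA_2k}{r}\Big)^re^{A_3k}$$

on $[-1,1]$. Take $r=Ak$ with an integer $A\ge\max(e^2A_2,A_3+2)$. This error is then at most $e^{-2k}\le e^{-k}/2$, and (5) completes the proof. ∎

### Proof of Theorem 4.2

*Upper bound.* The function $t\mapsto\sigma(\|\mathbf v_i\|t+\beta_i)$ is analytic for $|\operatorname{Im}t|<\pi/\|\mathbf v_i\|$. Since $\|\mathbf v_i\|\ge1$, we have $\sinh(1/\|\mathbf v_i\|)<\pi/\|\mathbf v_i\|$. By (B) and Proposition 2.1, $\|\mathbf v_i\|\log(1/\varepsilon)+O(1)$ units approximate the $i$-th term of $f$ with error less than $\varepsilon/m$. Summing over $i$ gives the upper bound.

For the lower bound a rank argument suffices, because the errors decrease geometrically and polynomial losses do not matter.

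*Splitting the input space.* For a subspace $U$ write $\mathbf v_i=\mathbf a_i+\mathbf a_i'$ with $\mathbf a_i\in U$ and $\mathbf a_i'\in U^\perp$. Put $\lambda_i=\min(\|\mathbf a_i\|,\|\mathbf a_i'\|)$. We choose $U$ with two properties:

- all $\lambda_i$ are positive and $\sum_i\lambda_i\ge\Lambda/3$;
- the $\mathbf a_i$ are pairwise linearly independent, and so are the $\mathbf a_i'$.

If $m=1$, take a line at angle $\pi/4$ to $\mathbf v_1$. If $d\ge4$, take $U$ uniformly at random of dimension $q=\lfloor d/2\rfloor$. Positivity and independence hold almost surely, because $q\ge2$ and $d-q\ge2$. The ratio $\xi_i=\|\mathbf a_i\|^2/\|\mathbf v_i\|^2$ has the beta distribution with parameters $q/2$ and $(d-q)/2$. So

$$\mathbb E\,\xi_i(1-\xi_i)=\frac{q(d-q)}{d(d+2)}\ge\frac16 .$$

Also $\lambda_i/\|\mathbf v_i\|\ge\sqrt{\xi_i(1-\xi_i)}\ge2\xi_i(1-\xi_i)$. Hence $\mathbb E\sum_i\lambda_i\ge\Lambda/3$, and a suitable $U$ exists.

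Let $I_i$ be the intersection of the interval with center $0$ and radius $\|\mathbf a_i\|/\sqrt2$ and the interval with center $-\beta_i$ and radius $\|\mathbf a_i'\|/\sqrt2$. Since $|\beta_i|\le(\|\mathbf a_i\|+\|\mathbf a_i'\|)/2$,

$$|I_i|=\min\Big(\sqrt2\,\lambda_i,\ \frac{\|\mathbf a_i\|+\|\mathbf a_i'\|}{\sqrt2}-|\beta_i|\Big)\ge(\sqrt2-1)\lambda_i .$$

Thus $\sum_i|I_i|\ge2\Lambda/15$.

*A matrix that separates the perceptrons.* From now on constants may depend on $f$ and $U$, but not on $\varepsilon$ or on the small parameter $h>0$. For $l\ne i$ choose $\mathbf z_{il}\in U$ and $\mathbf z'_{il}\in U^\perp$ with

$$\mathbf a_l\cdot\mathbf z_{il}=\mathbf a_l'\cdot\mathbf z_{il}'=0,\qquad\mathbf a_i\cdot\mathbf z_{il}=1,\qquad\mathbf a_i'\cdot\mathbf z_{il}'=-1.$$

In $I_i$ take points $s_{i1}<\dots<s_{in_i}$ with spacing $h$, at distance at least $C_0h$ from the endpoints, with $n_i=|I_i|/h-O(1)$. Put

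$$\mathbf x_{ip}=\frac{s_{ip}\,\mathbf a_i}{\|\mathbf a_i\|^2},\qquad\mathbf y_{ip}=-\frac{(s_{ip}+\beta_i)\,\mathbf a_i'}{\|\mathbf a_i'\|^2}.$$

Then $\mathbf v_i\cdot(\mathbf x_{ip}+\mathbf y_{ip'})+\beta_i=s_{ip}-s_{ip'}$.

For a function $F$ on $B^d$ define a matrix $M(F)$ whose rows and columns are indexed by the pairs $(i,p)$ with $1\le p\le n_i-m+1$. Its entry in row $(i,p)$ and column $(j,p')$ is obtained from $F(\mathbf x+\mathbf y)$ as follows. Take the $m-1$ forward differences in $\mathbf x$ with steps $h\mathbf z_{il}$, $l\ne i$, and the $m-1$ forward differences in $\mathbf y$ with steps $h\mathbf z'_{jl}$, $l\ne j$. Then evaluate at $\mathbf x=\mathbf x_{ip}$, $\mathbf y=\mathbf y_{jp'}$.

For $C_0$ large enough, all points $\mathbf x\in U$ and $\mathbf y\in U^\perp$ that occur have norm at most $1/\sqrt2$, so $\mathbf x+\mathbf y\in B^d$. The matrix has size $O(1/h)$, so its operator norm is $O(h^{-1}\sup_{B^d}|F|)$.

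A Gaussian unit is a function of $\mathbf x$ times a function of $\mathbf y$. Hence $\operatorname{rank}M(g)\le k$ for $g\in\mathcal F_d(\gamma,k)$. The differences annihilate the $l$-th perceptron unless $i=j=l$, so $M(f)$ is block diagonal.

*Singular values of a block.* Let $S_i$ be the $n_i\times n_i$ matrix with entries $\sigma(s_{ip}-s_{ip'})$. Since $\sigma(u)=e^{u/2}/(2\cosh(u/2))$, we have $S_i=DVD^{-1}$. Here $D$ is diagonal with condition number at most $e^{|I_i|/2}$, and $V$ is the symmetric Toeplitz matrix with entries $1/(2\cosh(h(p-p')/2))$.

The Fourier transform of $1/(2\cosh(u/2))$ is $\pi/\cosh(\pi\zeta)$. By Poisson summation, the symbol of $V$ at $\zeta\in[-\pi,\pi]$ is

$$\frac1h\sum_{j\in\mathbb Z}\frac{\pi}{\cosh\big(\pi(\zeta+2\pi j)/h\big)}\ \ge\ e^{-\pi^2/h}\qquad(h\le\pi).$$

The eigenvalues of $V$ are at least the minimum of the symbol. So all singular values of $S_i$ are at least $c\,e^{-\pi^2/h}$.

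Let $\Delta$ be the $n_i\times n_i$ matrix with $-1$ on the diagonal, $1$ just above it, and zeros elsewhere. Then $\|\Delta^{-1}\|\le n_i$. Hence all singular values of $w_i\Delta^{m-1}S_i(\Delta^{m-1})^{\mathsf T}$ are at least $c'h^{2m-2}e^{-\pi^2/h}$.

The $i$-th block of $M(f)$ is obtained from this matrix by deleting the last $m-1$ rows and columns. Replacing these rows and columns by zeros is a perturbation of rank at most $2m-2$. It follows that $M(f)$ has at least $h^{-1}\sum_i|I_i|-O(1)$ singular values that are at least $c'h^{2m-2}e^{-\pi^2/h}$.

*Conclusion.* Fix $\rho\in(0,1)$ and put $h=\pi^2/(\rho\log(1/\varepsilon))$, so that $e^{-\pi^2/h}=\varepsilon^\rho$. Let $g\in\mathcal F_d(\gamma,k)$ satisfy $|f-g|\le\varepsilon$ on $B^d$. For small $\varepsilon$,

$$\|M(f)-M(g)\|\le C\varepsilon/h<c'h^{2m-2}\varepsilon^\rho .$$

Therefore

$$k\ge\operatorname{rank}M(g)\ge\frac{2\rho\Lambda}{15\pi^2}\log\frac1\varepsilon-O(1).$$

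Let $\varepsilon\to0$ and then $\rho\to1$. Since $15\pi^2/2<75$, the lower bound follows. ∎

## References

1. A. R. Barron: Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945 (1993).
2. P. Borwein, T. Erdélyi: *Polynomials and Polynomial Inequalities*. New York: Springer (1995).
3. P. Borwein, T. Erdélyi: A sharp Bernstein-type inequality for exponential sums. *Journal für die reine und angewandte Mathematik*, 476, 127–141 (1996).
4. D. Darrow: Sharp Gaussian approximation on the line. arXiv:2612.31705 (2026).
5. R. A. DeVore, G. G. Lorentz: *Constructive Approximation*. Berlin: Springer (1993).
6. T. A. Driscoll, B. Fornberg: Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*, 43, 413–422 (2002).
7. T. Erdélyi: Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bulletin of the London Mathematical Society*, 38, 124–138 (2006).
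8. T. Hangelbroek, A. Ron: Nonlinear approximation using Gaussian kernels. *Journal of Functional Analysis*, 259, 203–219 (2010).
9. A. T. Kalai, A. Moitra, G. Valiant: Efficiently learning mixtures of two Gaussians. In *Proceedings of STOC 2010* (pp. 553–562). ACM (2010).
10. S. Karlin: *Total Positivity*, Vol. I. Stanford University Press (1968).
11. V. Kůrková: Approximation of functions by Gaussian RBF networks with bounded number of hidden units. In *Proceedings of ESANN'95* (pp. 321–326). Brussels: D-Facto (1995).
12. H. N. Mhaskar: When is approximation by Gaussian networks necessarily a linear process? *Neural Networks*, 17, 989–1001 (2004).
13. M. Nielsen: Failure of isotropic Bernstein inequalities for Gaussian and rational kernels. arXiv:2612.06542 (2026).
14. K. I. Oskolkov: Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. *Proceedings of the Steklov Institute of Mathematics*, 219, 265–280 (1997).
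15. V. N. Temlyakov: Nonlinear methods of approximation. *Foundations of Computational Mathematics*, 3, 33–107 (2003).
16. Y. Zhang, Q. Zhang: Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265 (2026).
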